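# Minimax estimation of an improved surrogate model under a moment condition on the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is estimated from $n$ noisy experiments and $L\ge n$ exact runs of an imperfect computer model at random inputs. The computer model, and its error divided by a known number $\alpha$, satisfy a $(p,C)$-smooth generalized hierarchical interaction model of order $d^*$. The noise is only required to have a moment of order $k\ge2$. We determine the minimax $L_2$ error as a function of $n$, $L$, $\alpha$ and the noise level, both for arbitrary input distributions on $[0,1]^d$ and under the strong density assumption. The bounds agree up to constants, except for a logarithmic gap if $2p=d^*$ or $4p=kd^*$. For $d>d^*$, the dimension-free exponent $2p/(2p+d^*)$ is attainable at a fixed noise level if $k>4p/d^*$, and it is not attainable if $k<4p/d^*$.

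## 1 Introduction

The aim is to predict the outcome $Y$ of an experiment with a technical system from its random input $X$, and then to estimate the density of $Y$. Only $n$ real experiments are available. They are supplemented by $L$ runs of a computer model $m$, whose error is of size $\alpha$.

Kersting and Kohler [15, Theorem 1] (see also [12, 18]) fit one neural network to the computer runs and a second one to its residuals on the real data. For $(p,C)$-smooth hierarchical interaction models of order $d^*$ they obtain

$$\mathbf E|Y-\hat m_n(X)|^2\le c\Big(\sigma^2+\alpha^2(\log n)^3n^{-\frac{2p}{2p+d^*}}+(\log L)^3L^{-\frac{2p}{2p+d^*}}\Big).\tag{1}$$

Here $\sigma^3$ bounds the third absolute moment of the noise. They also assume conditionally sub-Gaussian noise and several relations between $n$, $L$, $\alpha$ and $\sigma$. Because of the term $c\sigma^2$, the bound (1) does not show that $\hat m_n$ approaches the regression function.

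For the same function classes we prove a bound in which $\sigma^2$ has the factor one. It needs only a noise moment of some order $k\ge2$, and only the relation $n\le L$. It implies (1) with strictly larger exponents of both $n$ and $L$. Lower bounds show that all remainder terms are optimal, up to a logarithm on two critical lines, for arbitrary input distributions and under the strong density assumption. In the second case the input dimension $d$ reappears in the exponents. It enters the noise term when $k<4p/d^*$, and the other two terms when $2p>d^*$.

Hierarchical interaction models were introduced in [17]. The rate $n^{-2p/(2p+d^*)}$ for neural networks, up to logarithms, is due to [3, 17, 24]. Heavy tails are treated in [10], under bounds on conditional moments that are uniform in the input. Recent work on transfer learning gives rates of the same type for two-stage network estimates [6, 23]. Minimax results for Hölder classes with a small model error and (sub-)Gaussian noise of fixed level are in [5, 26]. The exact dependence on the noise level is known for Besov classes with Gaussian noise on a grid [7]. Noise-free hierarchical models are studied in [2]. That point evaluations can be less informative than approximation rates suggest is known for ridge functions [8, 21] and for network approximation spaces [13]. To our knowledge, none of these papers gives the joint rate below or the threshold $k=4p/d^*$.

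The estimate borrows three ideas: selection by pairwise tests [4] in the form of a median-of-means tournament [20], local polynomials under the strong density assumption [1], and pointwise comparison of estimates of increasing precision [19] (see also the clipping step in [5]). What we add is a separate treatment of each error level, with a rule that chooses between a global and a local estimate without knowledge of the noise. The estimate searches through exponentially many networks, and we make no claim of computational efficiency.

## 2 Mathematical description of the problem

- The pairs $(X,Y),(X_1,Y_1),\dots$ are independent and identically distributed in $[0,1]^d\times\mathbb R$. We write $P$ for the law of $X$, $m^*(x)=\mathbf E\{Y|X=x\}$ and $\|h\|^2=\int h^2\,dP$.
- The observations are $(X_i,Y_i)$ for $i\le n$, and $(X_i,m(X_i))$ for $n<i\le n+L$.
- Every estimate satisfies
$$\mathbf E|Y-\hat m_n(X)|^2=\mathbf E|Y-m^*(X)|^2+\mathbf E\|\hat m_n-m^*\|^2.\tag{2}$$
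- Let $B(x,r)=x+[-r,r]^d$ and $\kappa\in(0,1]$. We call $P$ **$\kappa$-regular** if it has a Lebesgue density with values in $[\kappa,1/\kappa]$ on its support $S$, and $\mathrm{vol}(S\cap B(x,r))\ge\kappa r^d$ for all $x\in S$ and $r\in(0,1]$. This is the strong density assumption of [1].

The letter $c$ denotes positive constants that may change from line to line. They may depend on $k$, $\kappa$, the parameters in Section 3 and the tuning constants in Section 4. They never depend on $n$, $L$, $\alpha$ or $\sigma$.

## 3 Generalized hierarchical interaction model

Fix $p>0$, $C\ge1$, and integers $1\le d^*\le d$, $K\ge1$, $l\ge0$. Let $q$ be the largest integer smaller than $p$, and put $\Delta=d-d^*$.

A *component* is a function on $\mathbb R^{d^*}$ whose partial derivatives of orders $0,\dots,q$ are bounded by $C$, and whose derivatives of order $q$ are Hölder continuous with exponent $p-q$ and constant $C$.

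- $\mathcal F_0$ consists of the functions $x\mapsto g(a_1^Tx,\dots,a_{d^*}^Tx)$ with a component $g$ and $a_i\in[-C,C]^d$.
- $\mathcal F_{j+1}$ consists of the functions $\sum_{i=1}^Kg_i(f_{1,i},\dots,f_{d^*,i})$, where $f_{1,i},\dots,f_{d^*,i}\in\mathcal F_j$ and the $g_i$ are components with Lipschitz constant $C$.

We set $\mathcal F=\mathcal F_l$. After an affine change of the bounded input domain, and for $C$ and $K$ large enough, this covers the models of [15].

A *hierarchical network of width $M$* is built by the same recursion, with every component replaced by a function $z\mapsto\sum_{i=1}^M\mu_i\Lambda(w_i^Tz+w_{i,0})$. Here $\Lambda(y)=1/(1+e^{-y})$, and the weights are arbitrary.

By Lemma 1 below, for each $t\in(0,1]$ there is a finite set $\mathcal G_t$ of hierarchical networks of width at most $ct^{-d^*/p}$ with

$$\log|\mathcal G_t|\le ct^{-d^*/p},\qquad \sup_{f\in\mathcal F}\min_{g\in\mathcal G_t}\sup_{x\in[0,1]^d}|f(x)-g(x)|\le t.\tag{3}$$

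The proofs use no other property of $\mathcal G_t$.

## 4 Definition of the estimate

We first define an estimate $\hat f$ for a generic sample $(X_i,Z_i)$, $i\le N$. It has two tuning constants $\theta\in(0,1)$ and $B\ge\max\{9,KC\}$. For $N=2$ let $\hat f=0$.

For $N\ge3$, take three disjoint parts of the sample, each of size $\nu=\lfloor N/3\rfloor$. Let $P_1,P_2,P_3$ be the empirical distributions of their inputs. Put

$$A=2+\lceil 2p/d\rceil,\qquad J=\lceil (p/d^*)\log_2N\rceil,\qquad t_j=2^{-j}.$$

For $j=1,\dots,J$ carry out the following three steps, with

$$t=t_j,\qquad r=t^{1/p},\qquad \lambda=\nu r^d,\qquad\delta=r^\Delta.$$

- **Global step.** Let $M=2\lceil\log|\mathcal G_t|\rceil+2A+2$. If $M>\nu$, set $\hat g=0$. Otherwise form $M$ disjoint blocks of size $\lfloor\nu/M\rfloor$ in the first part. For $g,g'\in\mathcal G_t$ let $S(g,g')=\{|g-g'|>8t\}$. Say that $g'$ *beats* $g$ if
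$$\sum_{i\in\text{block}}1_{S(g,g')}(X_i)\,\mathrm{sign}\big(g'(X_i)-g(X_i)\big)\Big(Z_i-\frac{g(X_i)+g'(X_i)}2\Big)>0\tag{4}$$
for more than half of the blocks. Let $\hat g$ minimize
$$\mathrm{crit}(g)=\max\{P_1(S(g,g')):g'\text{ beats }g\}$$
over $\mathcal G_t$, where $\max\emptyset=0$ and ties are broken in a fixed order.

- **Local step.** Let $I(x)$ be the set of indices in the second part with $X_i\in B(x,r)$, and let $n_x=|I(x)|$. Let $v(z)$ be the vector of monomials of degree at most $q$, and put $v_i=v((X_i-x)/r)$. Call $x$ *admissible* if $n_x\ge\theta\lambda$ and all eigenvalues of $\Gamma(x)=n_x^{-1}\sum_{i\in I(x)}v_iv_i^T$ are at least $\theta$. For admissible $x$ set
$$\tilde g(x)=\sum_{i\in I(x)}w_i(x)Z_i,\qquad w_i(x)=n_x^{-1}v(0)^T\Gamma(x)^{-1}v_i.$$
For all other $x$ set $\tilde g(x)=\hat g(x)$.

- **Choice.** Let $V=\{|\tilde g-\hat g|>2Bt\}$. If $\lambda\ge A$ and $P_3(V)\le\delta$, *accept* the local step and set $h_j=\tilde g$. Otherwise set $h_j=\hat g$.

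The levels are joined by truncated corrections. With $T_\beta(z)=\mathrm{sign}(z)\min\{|z|,\beta\}$, let

$$f_0=0,\qquad f_j=f_{j-1}+T_{9Bt_j}(h_j-f_{j-1}),\qquad \hat f=f_J.$$

This procedure is used twice.

- Applied to the $L$ computer runs, it gives the surrogate $m_L$.
- Applied to $\big(X_i,(Y_i-m_L(X_i))/\alpha\big)$, $i\le n$, it gives $\hat f_n$. The improved surrogate is
$$\hat m_n=m_L+\alpha\hat f_n.$$

The estimate depends on $\alpha$ and on the parameters of $\mathcal F$. It does not depend on the noise level, on $k$ or on $P$.

## 5 Main results

For $z\ge0$ and $k\ge2$ define the exponents

$$a(z)=\frac{2p+z}{d^*+z},\qquad b(z)=\frac{2p+z}{2p+d^*+(1+2/k)z},$$

with limits $a(\infty)=1$ and $b(\infty)=k/(k+2)$. Put

$$\psi_z(N)=N^{-\min\{a(0),a(z)\}},\qquad\varphi_z(u)=\min\{1,u\}^{\min\{b(0),b(z)\}},$$

$$\mathcal R_z=\alpha^2\varphi_z\Big(\frac{\sigma^2}{\alpha^2n}\Big)+\alpha^2\psi_z(n)+\psi_z(L).$$

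Let $\bar\psi_z$, $\bar\varphi_z$, $\bar{\mathcal R}_z$ be the same quantities with two changes. If $2p=d^*$, multiply $\psi_z(N)$ by $\log(eN)$. If $4p=kd^*$ and $u>0$, multiply $\varphi_z(u)$ by $\log(e+1/u)$. Outside these two cases $\bar{\mathcal R}_z=\mathcal R_z$.

**Theorem 1.** *Let $\kappa\in(0,1]$. Choose $\theta$ sufficiently small and then $B$ sufficiently large, depending only on $\kappa$ and the parameters of $\mathcal F$. Let $2\le n\le L$, $\alpha>0$, $\sigma\ge0$ and $2\le k<\infty$, and suppose that*

$$m\in\mathcal F,\qquad \frac{m^*-m}{\alpha}\in\mathcal F,\qquad\mathbf E|Y-m^*(X)|^k\le\sigma^k.\tag{5}$$

*Then*

$$\mathbf E\|\hat m_n-m^*\|^2\le c\,\bar{\mathcal R}_z\qquad\text{and}\qquad\mathbf E|Y-\hat m_n(X)|^2\le\sigma^2+c\,\bar{\mathcal R}_z$$

*hold with $z=\infty$ for every $P$, and with $z=\Delta$ for every $\kappa$-regular $P$.*

Let $\mathcal M(P)=\inf\sup\mathbf E\|\hat m-m^*\|^2$. The supremum is over all $m$ and all conditional laws of $Y$ that satisfy (5). The infimum is over all estimates $\hat m$, which may use $P,\alpha,\sigma,k$ and any number of additional inputs.

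**Theorem 2.** *Let $2\le n\le L$, $\alpha>0$, $\sigma\ge0$ and $2\le k<\infty$.*

*(a) The supremum of $\mathcal M(P)$ over all $P$ on $[0,1]^d$ is at least $c\,\mathcal R_\infty$.*

*(b) If $\kappa\le4^{-d}$, the supremum of $\mathcal M(P)$ over all $\kappa$-regular $P$ is at least $c\,\mathcal R_\Delta$.*

*(c) If $P$ is uniform on $[0,1]^d$, then $\mathcal M(P)\ge c\,\mathcal R'$, where $\mathcal R'$ is $\mathcal R_\Delta$ with $a(\Delta)$ and $b(\Delta)$ replaced by*

$$a'=\frac{2p+\Delta+1}{d},\qquad b'=\frac{2p+\Delta+1}{2p+d+2(\Delta+1)/k}.$$

**Remark 1.** Under the assumptions of [15], condition (5) holds with $k=3$. Put $s=\sigma/\alpha$. If $4p<3d^*$, the weighted arithmetic-geometric mean inequality gives $\bar\varphi_\infty(s^2/n)\le s^2+n^{-2p/d^*}$. If $4p\ge3d^*$, then $\bar\varphi_\infty(s^2/n)\le cs/\sqrt n\le c(s^2+1/n)$. Hence Theorem 1 implies

$$\mathbf E|Y-\hat m_n(X)|^2\le c\big(\sigma^2+\alpha^2\bar\psi_\infty(n)+\bar\psi_\infty(L)\big).$$

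Since $\min\{1,2p/d^*\}>2p/(2p+d^*)$, this weakened form already improves both exponents in (1), for all $p$ and $d^*$.

**Remark 2.** For $d>d^*$ we have $b(\Delta)<b(0)$ exactly if $k<4p/d^*$. The noise in the lower bound is conditionally Gaussian, with its variance concentrated on a set of small probability. If the noise is sub-Gaussian uniformly in the input, Theorem 1 can be applied with a large $k$. The same estimate then has the exponent $b(0)=2p/(2p+d^*)$ in the noise term, without a logarithm.

To estimate the density $g_Y$ of $Y$, take $N$ further inputs, a kernel $\mathcal K$ and a bandwidth $h$, and set

$$\hat g_Y(y)=\frac1{Nh}\sum_{i=1}^N\mathcal K\Big(\frac{y-\hat m_n(X_{n+L+i})}h\Big).$$

**Corollary 1.** *In the setting of Theorem 1, suppose that $\gamma^2=\sigma^2+\bar{\mathcal R}_z\le1$. Let $g_Y$ have compact support and be Hölder continuous with exponent $\rho\in(0,1]$. Let $\mathcal K$ be a density of bounded variation with compact support. If $h=\gamma^{1/(\rho+1)}$ and $N\ge h^{-(2\rho+1)}$, then*

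$$\mathbf E\int|\hat g_Y(y)-g_Y(y)|\,dy\le c\,\gamma^{\rho/(\rho+1)}.$$

*Here $c$ also depends on $\mathcal K$, and on the Hölder constant and the diameter of the support of $g_Y$.*

## 6 Application to an example

Take $d=7$, $d^*=1$, $p=2$ and $k=3$. The exponent of both $n$ and $L$ in (1) is $4/5$. Theorems 1 and 2 give the following optimal exponents.

| Input distributions | Exponent in $\psi$ | Exponent in $\varphi$ |
|---|---|---|
| all | $1$ | $3/5$ |
| $\kappa$-regular, $\kappa\le4^{-7}$ | $10/7$ | $2/3$ |
| uniform on $[0,1]^7$ | in $[10/7,\,11/7]$ | in $[2/3,\,33/47]$ |

The dimension-free values $a(0)=4$ and $b(0)=4/5$ are thus unattainable even for uniform inputs. We do not determine the exact exponents for this single distribution.

## 7 Proofs

### 7.1 Properties of the model

**Lemma 1.** *Sets $\mathcal G_t$ as in Section 3 exist. Every $f\in\mathcal F$ is bounded by $KC$, and on $B(x,r)$ it differs by at most $cr^p$ from its Taylor polynomial of degree $q$ at $x$.*

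*Proof.* The bound $KC$ is immediate. For $p\le1$, the function $f$ is Hölder continuous with exponent $p$, because all components above level $0$ are Lipschitz. For $p>1$, the chain rule writes each derivative of $f$ of order $q$ as a finite sum of products of bounded functions that are Hölder continuous with exponent $p-q$. Taylor's theorem gives the last claim.

For inputs in $[0,1]^d$, all components are evaluated in $[-R,R]^{d^*}$, where $R=(d+K)C$. Let $\varepsilon$ be small. Change every component by at most $\varepsilon$ on $[-R-1,R+1]^{d^*}$, and every vector $a_i$ by at most $\varepsilon^{1/\min\{p,1\}}$. By induction on the level, all arguments stay in the larger cube and $f$ changes by at most $c\varepsilon$. This uses the Hölder and Lipschitz continuity of the original components only.

The vectors can be rounded to a grid with at most $c\varepsilon^{-c}$ points. By the Kolmogorov–Tikhomirov theorem [16], the components have an $\varepsilon/2$-net in the supremum norm on the larger cube, consisting of at most $\exp(c\varepsilon^{-d^*/p})$ components. By Jackson's theorem, each of them is within $\varepsilon/4$ of a polynomial of coordinatewise degree $D\le c\varepsilon^{-1/p}$.

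We pass from polynomials to networks as in [22]. Replace each variable $z_i$ by $(e^{\eta z_i}-1)/\eta$ and let $\eta\to0$. The polynomial is then a uniform limit of linear combinations of $(D+1)^{d^*}$ functions $e^{w^Tz}$. Moreover $e^b\Lambda(y-b)\to e^y$ locally uniformly as $b\to\infty$. So each element of the net is within $\varepsilon/2$ of a network with $(D+1)^{d^*}$ neurons. The number of components and vectors in $f$ is bounded, and $\varepsilon=t/c$ gives (3). ∎

### 7.2 The error at one level

In this and the next subsection the $(X_i,Z_i)$ are independent copies of $(X,Z)$, where

$$Z=f(X)+\zeta(X)+\epsilon,\qquad f\in\mathcal F,\qquad\mathbf E\{\epsilon|X\}=0,\qquad\mathbf E|\epsilon|^k\le s^k,\tag{6}$$

and $\zeta$ is a fixed bounded measurable function. Let $N\ge3$ and fix a level $t=t_j$. Define $\zeta_t=|\zeta|1_{\{|\zeta|>t\}}$ and

$$\beta=\frac1t\int\zeta_t\,dP,\qquad Q=\Big(\frac{s^2\delta}{\lambda t^2}\Big)^{\frac k{k+2}},\qquad R=\Big(\frac{s^2}{\lambda t^2}\Big)^{\frac k2},\qquad U=\beta+\frac\delta\lambda+Q.$$

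We will use the identities

$$\frac\delta\lambda=\frac{t^{-d^*/p}}\nu,\qquad Q=R^{\frac2{k+2}}\delta^{\frac k{k+2}}.\tag{7}$$

The errors of the three steps are measured by the random variables

$$G=P\{|\hat g-f|>9t\},\qquad\tilde G=P\{|\tilde g-f|>Bt\},\qquad W=P\{|h_j-f|>3Bt\}.$$

**Lemma 2.** *For every $P$ we have $\mathbf EG^A\le cU^A$, and hence $\mathbf EG\le cU$.*

*Proof.* By (3) and (7), $M/\nu\le c\delta/\lambda$. If $M>\nu$, then $U\ge1/c$ and there is nothing to prove. Otherwise the block size $\mu$ satisfies $1/\mu\le c\delta/\lambda$.

Choose $g^*\in\mathcal G_t$ with $|g^*-f|\le t$. Write $S_g=S(g,g^*)$ and $\pi_g=P(S_g)$. For $g'=g^*$, the $i$-th summand in (4) is at least

$$2t\,1_{S_g}(X_i)-\zeta_t(X_i)+1_{S_g}(X_i)\,\mathrm{sign}\big(g^*(X_i)-g(X_i)\big)\epsilon_i.$$

Let $\pi_g>0$. The sum over a block is positive if three conditions hold:

- at least $\mu\pi_g/2$ of its inputs lie in $S_g$;
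- the sum of the $\zeta_t(X_i)$ is smaller than $t\mu\pi_g/2$;
- the sum of the noise terms is smaller than $t\mu\pi_g/2$ in absolute value.

Hölder's inequality gives $\mathbf E\{\epsilon^21_{S_g}(X)\}\le s^2\pi_g^{1-2/k}$. By the inequalities of Chebyshev and Markov, (4) therefore fails on a given block with probability at most

$$\frac4{\mu\pi_g}+\frac{2\beta}{\pi_g}+\frac{4s^2}{\mu t^2\pi_g^{1+2/k}}\le c\frac U{\pi_g}+c\Big(\frac U{\pi_g}\Big)^{1+2/k}.$$

Let $y\ge1$. If $\pi_g\ge c_1yU$ with a large constant $c_1$, this is at most $1/(4ey)$. The blocks are independent, so $g^*$ fails to beat such a $g$ with probability at most

$$2^M(4ey)^{-M/2}\le|\mathcal G_t|^{-1}y^{-A-1}.$$

Thus, with probability at least $1-y^{-A-1}$,

$$g^*\text{ beats every }g\text{ with }\pi_g\ge c_1yU.\tag{8}$$

A binomial variable $\xi$ with parameters $\nu$ and $\pi$ satisfies $\mathbf Ee^{-\xi}\le e^{-\nu\pi/2}$ and $\mathbf Ee^\xi\le e^{2\nu\pi}$. Also $(\log|\mathcal G_t|+y)/\nu\le cyU$. By Markov's inequality and a union bound, with probability at least $1-2e^{-y}$,

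$$\pi_g\le2P_1(S_g)+cyU\quad\text{and}\quad P_1(S_g)\le2\pi_g+cyU\qquad\text{for all }g\in\mathcal G_t.\tag{9}$$

Assume (8) and (9). Two functions cannot beat each other, since the sum in (4) is antisymmetric. So every $g$ that beats $g^*$ has $\pi_g<c_1yU$, which gives $\mathrm{crit}(g^*)\le cyU$.

Now either $\pi_{\hat g}<c_1yU$, or $g^*$ beats $\hat g$. In the second case $P_1(S_{\hat g})\le\mathrm{crit}(\hat g)\le\mathrm{crit}(g^*)$. In both cases $G\le\pi_{\hat g}\le cyU$. Hence $\mathbf P\{G>cyU\}\le y^{-A-1}+2e^{-y}$ for all $y\ge1$, and integration completes the proof. ∎

**Lemma 3.** *Let $\eta$ be the supremum of $\mathbf P\{x\text{ is not admissible}\}$ over the support of $P$. For every $P$,*

$$\mathbf E\tilde G\le c(\beta+R)+\eta\,\mathbf EG.$$

*If $P$ is $\kappa$-regular, then $\eta\le ce^{-\lambda/c}$.*

*Proof.* Admissibility depends only on the second part of the sample, and $\hat g$ only on the first. Since $B\ge9$, the points that are not admissible contribute at most $\eta\mathbf EG$.

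At an admissible $x$ the weights reproduce polynomials of degree $q$ and satisfy $|w_i(x)|\le c/n_x$. Lemma 1 gives

$$|\tilde g(x)-f(x)|\le ct+\frac c{n_x}\sum_{i\in I(x)}\zeta_t(X_i)+\Big|\sum_{i\in I(x)}w_i(x)\epsilon_i\Big|,$$

with constants that do not depend on $k$ or $B$. For large $B$, the right side can exceed $Bt$ only if the average of the $\zeta_t(X_i)$ or the last term exceeds $t$.

Condition on the inputs. The Marcinkiewicz–Zygmund inequality states that $\mathbf E|\sum\xi_i|^k\le c\,\mathbf E(\sum\xi_i^2)^{k/2}$ for independent centered $\xi_i$. With Jensen's inequality, it bounds the conditional $k$-th moment of the last term by

$$c\,n_x^{-k/2}\cdot\frac1{n_x}\sum_{i\in I(x)}\mathbf E\{|\epsilon_i|^k\,|\,X_i\}.$$

Recall that $n_x\ge\theta\lambda$. The conditional probability that $x$ is admissible and $|\tilde g(x)-f(x)|>Bt$ is therefore at most $n_x^{-1}\sum_{i\in I(x)}\omega(X_i)$, read as $0$ if $n_x=0$, where

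$$\omega(y)=\zeta_t(y)/t+c(\lambda t^2)^{-k/2}\,\mathbf E\{|\epsilon|^k\,|\,X=y\}.$$

Given $I(x)$, the inputs with index in $I(x)$ are independent with law $P(\cdot\,|B(x,r))$. So the expectation of this average is at most $\int_{B(x,r)}\omega\,dP/P(B(x,r))$.

We now use a covering argument from kernel regression [14, Chapter 5]. The cube $B(y,r)$ is a union of $2^d$ cubes of side $r$, and each of them is contained in $B(x,r)$ for every one of its points $x$. Hence

$$\int_{B(y,r)}\frac{P(dx)}{P(B(x,r))}\le2^d.$$

By Fubini's theorem, the admissible points contribute at most $2^d\int\omega\,dP\le c(\beta+R)$.

Let $P$ be $\kappa$-regular and let $x$ lie in its support. We argue as in [1]. There is a $\tau>0$ such that

$$\mathrm{vol}\{z\in[-1,1]^d:|u^Tv(z)|\le\tau\}\le\kappa/2\qquad\text{for all unit vectors }u.$$

Otherwise compactness would give a nonzero polynomial that vanishes on a set of positive volume. Since $\kappa^2r^d\le P(B(x,r))\le2^dr^d/\kappa$, the matrix $\mathbf E\{v_iv_i^T|X_i\in B(x,r)\}$ has all eigenvalues at least $\kappa^3\tau^22^{-d-1}$.

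Choose $\theta$ so that $2\theta$ is smaller than this number and than $\kappa^2$. Chernoff's bound gives $\mathbf P\{n_x<\theta\lambda\}\le e^{-\kappa^2\lambda/8}$. Given $I(x)$, Hoeffding's inequality for the entries of $\Gamma(x)$ shows that an eigenvalue is below $\theta$ with probability at most $ce^{-n_x/c}$. Together these bounds give $\eta\le ce^{-\lambda/c}$. ∎

**Lemma 4.** *For every $P$,*

$$\mathbf EW\le c\big(\beta+\min\{1,\delta/\lambda\}+\min\{1,Q\}\big).\tag{10}$$

*For $\kappa$-regular $P$,*

$$\mathbf EW\le c\big(\beta+\min\{1,\delta/\lambda,\delta/\lambda^A\}+\min\{1,Q,Q^2/\delta\}\big).\tag{11}$$

*Proof.* Since $W\le1$, it suffices to prove both bounds without the entries $1$ in the minima. Put $\tau=P(V)$, and note that $\tau\le G+\tilde G$. If the local step is accepted, then $W\le\min\{\tilde G,G+\tau\}$. Otherwise $W\le G$.

We first show $\mathbf EW\le cU$, which gives (10). For $\lambda<A$ this is Lemma 2. Let $\lambda\ge A$, so that $\nu\delta\ge A\ge2$. Given the first two parts of the sample, $\nu P_3(V)$ is binomial with parameters $\nu$ and $\tau$. If $\tau>2\delta$, Chebyshev's inequality bounds the conditional probability of acceptance by $4/(\nu\tau)$. It follows that

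$$\mathbf E\{\tau1_{\text{accepted}}\}\le\max\{2\delta,4/\nu\}=2\delta.$$

Lemmas 2 and 3 now give

$$\mathbf EW\le\mathbf EG+\min\{\mathbf E\tilde G,2\delta\}\le cU+c\min\{R,\delta\}\le cU,$$

because $\min\{R,\delta\}\le Q$ by (7).

For (11), put $U_0=\delta/\lambda+Q$. If $\beta\ge U_0$, then (11) follows from $\mathbf EW\le cU$. The same is true if $\max\{1/\lambda,Q/\delta\}>1/A$. Indeed, the larger of $\delta/\lambda$ and $Q$ is then at most $A^{A-1}$ times its counterpart $\delta/\lambda^A$ or $Q^2/\delta$.

In the remaining case $\lambda\ge A$, $Q\le\delta$ and $U\le2U_0$. By Chernoff's bound, the conditional probability of rejection is at most

$$\min\{1,e\tau/\delta\}^{\nu\delta}\le\min\{1,e\tau/\delta\}^{A-1}.$$

Either $G\le\tilde G$ or $\tau\le2G$. So $G$ times this probability is at most $\tilde G+G(2eG/\delta)^{A-1}$. Lemmas 2 and 3 yield

$$\mathbf EW\le2\mathbf E\tilde G+c\,\delta^{1-A}\mathbf EG^A\le c\big(\beta+R+\eta U_0+\delta^{1-A}U_0^A\big).$$

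Here $\eta\le c\lambda^{1-A}\le c(U_0/\delta)^{A-1}$. Moreover, by (7) and $Q\le\delta$,

$$R=\delta\Big(\frac Q\delta\Big)^{\frac{k+2}2}\le\frac{Q^2}\delta,\qquad\delta^{1-A}U_0^A=\delta\Big(\frac1\lambda+\frac Q\delta\Big)^A\le c\Big(\frac\delta{\lambda^A}+\frac{Q^2}\delta\Big).$$

This proves (11). ∎

### 7.3 Summation over the levels

**Lemma 5.** *Assume (6) and $N\ge2$. Then*

$$\mathbf E\|\hat f-f\|^2\le c\big(\|\zeta\|^2+\bar\psi_z(N)+\bar\varphi_z(s^2/N)\big),$$

*with $z=\infty$ for every $P$ and with $z=\Delta$ for $\kappa$-regular $P$.*

*Proof.* The case $N=2$ is trivial. Let $N\ge3$, so that $N/5\le\nu\le N$. Set $h_0=0$ and $t_0=1$. Then $|h_0-f|\le3Bt_0$.

Fix $x$. Let $i\le J$ be the largest index such that $|h_j(x)-f(x)|\le3Bt_j$ for all $j\le i$. For $1\le j\le i$ we have $|h_j(x)-h_{j-1}(x)|\le9Bt_j$, so $f_i(x)=h_i(x)$ by induction. The later corrections add up to at most $9Bt_i$. Therefore $|\hat f(x)-f(x)|\le12Bt_i$. Either $i=J$, or $|h_{i+1}(x)-f(x)|>3Bt_{i+1}$. Marking the level by an index, we obtain

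$$\mathbf E\|\hat f-f\|^2\le ct_J^2+c\sum_{j=1}^Jt_j^2\,\mathbf EW_j.$$

We have $t_J^2\le N^{-a(0)}$ and

$$\sum_jt_j^2\beta_j=\int|\zeta|\sum_jt_j1_{\{t_j<|\zeta|\}}\,dP\le2\|\zeta\|^2.$$

It remains to sum $r^{2p}$ times the two minima in Lemma 4, along the geometric sequence $r=2^{-j/p}$. Put $u=s^2/\nu$, so that $Q=(ur^{-2p-d^*})^{k/(k+2)}$. The sum involving $Q$ vanishes if $u=0$ and is at most $1$ if $u\ge1$. For that sum we may thus assume $0<u<1$.

Under (11), each of the two summands is a continuous function of $r$ made of three power functions, with breakpoints $r'\le r''\le1$:

| | $r^{2p}\min\{1,\delta/\lambda,\delta/\lambda^A\}$ | $r^{2p}\min\{1,Q,Q^2/\delta\}$ |
|---|---|---|
| $r'$ | $\nu^{-1/d^*}$ | $u^{1/(2p+d^*)}$ |
| $r''$ | $\nu^{-1/d}$ | $u^{1/(2p+d^*+(1+2/k)\Delta)}$ |
| exponent below $r'$ | $2p$ | $2p$ |
| exponent on $[r',r'']$ | $2p-d^*$ | $(4p-kd^*)/(k+2)$ |
| exponent above $r''$ | $2p+\Delta-dA<0$ | $2p-\Delta-\frac{2k}{k+2}(2p+d^*)<0$ |
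| value at $r'$ | $\nu^{-a(0)}$ | $u^{b(0)}$ |
| value at $r''$ | $\nu^{-a(\Delta)}$ | $u^{b(\Delta)}$ |

Under (10) the third piece is absent. We then take $r''=1$, where the values are $\nu^{-a(\infty)}$ and $u^{b(\infty)}$.

If the middle exponent is not zero, the sum consists of at most three geometric series. It is bounded by a constant times the larger of the values at $r'$ and $r''$. If the middle exponent is zero, there is an additional factor $1+\log(r''/r')$. This is at most $c\log(eN)$ for the first sum and $c\log(e+1/u)$ for the second. ∎

### 7.4 Proof of Theorem 1

Lemma 5 with $f=m$, $\zeta=0$ and $s=0$ gives $\mathbf E\|m_L-m\|^2\le c\bar\psi_z(L)$.

Given the computer runs, the scaled residuals satisfy (6) with

$$f=\frac{m^*-m}\alpha,\qquad\zeta=\frac{m-m_L}\alpha,\qquad s=\frac\sigma\alpha.$$

Since $\hat m_n-m^*=(m_L-m)+\alpha(\hat f_n-f)$, a second application of Lemma 5 gives

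$$\mathbf E\|\hat m_n-m^*\|^2\le c\,\mathbf E\|m_L-m\|^2+c\alpha^2\bar\psi_z(n)+c\alpha^2\bar\varphi_z\Big(\frac{\sigma^2}{\alpha^2n}\Big)\le c\,\bar{\mathcal R}_z.$$

The second assertion follows from (2) and $\mathbf E|Y-m^*(X)|^2\le\sigma^2$. ∎

### 7.5 Proof of Theorem 2

*Step 1: Assouad's argument* (see [25, Chapter 2]). Let $\phi_1,\dots,\phi_M$ vanish outside disjoint sets $E_1,\dots,E_M$ of positive probability, and let $E$ be the union of these sets. For $\vartheta\in\{-1,1\}^M$ put $f_\vartheta=\sum_i\vartheta_i\phi_i$. Consider $N$ independent observations of $X$ and

$$Z=f_\vartheta(X)+\varsigma\,1_E(X)\,\xi,\qquad\varsigma=s\big(P(E)\,\mathbf E|\xi|^k\big)^{-1/k},$$

where $\xi$ is standard normal and independent of $X$. The $k$-th absolute moment of the noise is $s^k$.

Suppose that $\vartheta$ and $\vartheta'$ differ only in coordinate $i$. The total variation distance between the two laws of the sample is at most $NP(E_i)$. For $s>0$ it is also at most $\sqrt N\|\phi_i\|/\varsigma$, by Pinsker's inequality. So it is at most $1/2$ if

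$$NP(E_i)\le\tfrac12\qquad\text{or}\qquad4N\|\phi_i\|^2\le\varsigma^2.\tag{12}$$

Every function $h$ satisfies

$$\int_{E_i}(h-f_\vartheta)^2\,dP+\int_{E_i}(h-f_{\vartheta'})^2\,dP\ge2\|\phi_i\|^2.$$

Assume (12) for all $i$. Averaging over $\vartheta$ shows that every estimate $\hat f$ has

$$\max_\vartheta\mathbf E_\vartheta\|\hat f-f_\vartheta\|^2\ge\frac12\sum_i\|\phi_i\|^2.\tag{13}$$

*Step 2: functions in $\mathcal F$.* Let $1/r$ be an even integer, and divide $[0,1]^{d^*}$ into cubes of side $r$. Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^{d^*}$. Let $H$ be a $d^*\times d$ matrix with entries in $\{0,1\}$. For any selection of cubes, with lower corners $z_i$, put

$$\phi_i(x)=c_2r^p\chi\big((Hx-z_i)/r\big),\qquad E_i=\{x:Hx\in z_i+(0,r)^{d^*}\}.$$

The bumps have disjoint supports. So a sufficiently small multiple of $\sum_i\vartheta_ir^p\chi((\cdot-z_i)/r)$ is a component, uniformly in $r$ and $\vartheta$. Composing it with $H$ gives an element of $\mathcal F_0$. To raise the level, apply a fixed component with Lipschitz constant $C$ that equals a small positive multiple of its first argument on $[-C,C]^{d^*}$, and let the other summands be zero. Thus $f_\vartheta\in\mathcal F$ for a suitable constant $c_2>0$.

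*Step 3: input distributions.* We use three constructions.

(i) $P$ is uniform on $[0,1]^d$, $H$ is the projection onto the first $d^*$ coordinates, and all cubes are selected.

(ii) $H$ is the same projection. Let $O$ be the union of the intervals $[2ir,(2i+1)r]$ contained in $[0,1]$. Let $P$ be uniform on

$$S=\big(O\times[0,1]^{d-1}\big)\cup\big([0,1]^{d^*}\times[0,r]^\Delta\big).$$

Select the cubes whose interiors have first coordinate outside $O$.

This $P$ is $4^{-d}$-regular. Its density lies in $[1,2]$. Each $x\in S$ lies in a cube of side $r$ contained in $S$, so $\mathrm{vol}(S\cap B(x,\rho))\ge(\rho/4)^d$ for $\rho\le4r$. For $4r<\rho\le1$, the set $B(x,\rho)\cap[0,1]^d$ contains a cube of side $\rho$, and at least a quarter of that cube lies in $O\times[0,1]^{d-1}$.

(iii) $P$ is uniform on $[0,1]^d$, and $Hx=(x_1,\dots,x_{d^*-1},x_{d^*}+\dots+x_d)$. Select the $r^{-(d^*-1)}$ cubes whose last coordinate lies in $[0,r]$. Up to a null set, each $E_i$ is the product of a cube and a simplex, and $P(E_i)=r^d/(\Delta+1)!$. Hiding a ridge function near the boundary in this way is an idea from [8, 21].

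In all three cases scaling gives $\|\phi_i\|^2\asymp r^{2p}P(E_i)$, where $\asymp$ means equality up to constants. Also $P(E_i)\asymp r^{d_1}$ and $P(E)\asymp r^{d_2}$, where $(d_1,d_2)$ equals $(d^*,0)$ in (i), $(d,\Delta)$ in (ii) and $(d,\Delta+1)$ in (iii).

Condition (12) therefore holds if, for a small constant $c$,

$$r\le cN^{-1/d_1}\qquad\text{or}\qquad r\le c\min\{1,s^2/N\}^{1/(2p+d_1+2d_2/k)}.$$

The right side of (13) is of order $r^{2p+d_2}$. The largest permitted $r$ gives the lower bound

$$cN^{-\frac{2p+d_2}{d_1}}+c\min\{1,s^2/N\}^{\frac{2p+d_2}{2p+d_1+2d_2/k}}.$$

The exponents are $a(0),b(0)$ in (i), $a(\Delta),b(\Delta)$ in (ii), and $a',b'$ in (iii).

For part (a) we need one more construction. Take a single bump from (i) with $r=1/2$. Let $P$ have mass $w\le1/2$ at a fixed point where $\phi_1\ne0$, and mass $1-w$ at a point outside $E_1$. Then $\|\phi_1\|^2\asymp w=P(E)$. Condition (12) holds if $w\le1/(2N)$ or $w^{1+2/k}\le cs^2/N$. So (13) gives the exponents $a(\infty)=1$ and $b(\infty)=k/(k+2)$.

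*Step 4: the two samples.* First let $m=m^*=f_\vartheta$ and $Y=m(X)$. Then (5) holds, and the data are $N=n+L\le2L$ observations from Step 1 with $s=0$. This gives the terms in $L$.

Next let $m=0$ and $Y=\alpha Z$, with $s=\sigma/\alpha$. Again (5) holds. The computer runs carry no information on $\vartheta$, so Step 1 with $N=n$ gives the terms with the factor $\alpha^2$.

In every construction $P$ does not depend on $\vartheta$, so knowledge of $P$ and additional inputs do not affect (13). The maximum of finitely many lower bounds is at least their average. Part (a) follows from (i) and the two-point distribution, part (b) from (i) and (ii), and part (c) from (i) and (iii). ∎

### 7.6 Proof of Corollary 1

We use the standard comparison for surrogate density estimates [9]. Let $\bar g$ be the kernel estimate computed from the unobserved values $Y_{n+L+i}$. For a kernel of bounded variation, $\int|\mathcal K(y-u)-\mathcal K(y)|\,dy\le c|u|$. Theorem 1 then gives

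$$\mathbf E\int|\hat g_Y-\bar g|\le\frac ch\,\mathbf E|Y-\hat m_n(X)|\le\frac{c\gamma}h.$$

At every point, $\bar g$ has bias at most $ch^\rho$ and variance at most $c/(Nh)$. Since $h\le1$, both $\bar g$ and $g_Y$ vanish outside an interval of bounded length. So the total error is at most $c(\gamma/h+h^\rho+(Nh)^{-1/2})$. Each of the three terms is at most $\gamma^{\rho/(\rho+1)}$. ∎

The classical probability inequalities used above can be found in [11, 14].

## References

1. Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
2. Bauer, B., Heimrich, F., Kohler, M. and Krzyżak, A. (2019). On estimation of surrogate models for multivariate computer experiments. *Ann. Inst. Statist. Math.* 71.
3. Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.* 47.
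4. Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
5. Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.
6. Chai, J., Fan, J., Gao, C. and Yin, Q. (2026). SMART fine-tuning factor augmented neural lasso. arXiv:2604.12288.
7. DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.
8. Doerr, B. and Mayer, S. (2019). The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. arXiv:1903.10223.
9. Devroye, L., Felber, T. and Kohler, M. (2013). Estimation of a density using real and artificial data. *IEEE Trans. Inform. Theory* 59.
10. Fan, J., Gu, Y. and Zhou, W.-X. (2022). How do noise tails impact on deep ReLU networks? arXiv:2203.10418.
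11. Gut, A. (2013). *Probability: A Graduate Course*, 2nd ed. Springer.
12. Götz, B., Kersting, S. and Kohler, M. (2021). Estimation of an improved surrogate model in uncertainty quantification by neural networks. *Ann. Inst. Statist. Math.* 73.
13. Grohs, P. and Voigtlaender, F. (2021). Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. arXiv:2104.02746.
14. Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.
15. Kersting, S. and Kohler, M. Estimation of an improved surrogate model in uncertainty quantification by neural networks. CRC 805, Technische Universität Darmstadt.
16. Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
17. Kohler, M. and Krzyżak, A. (2017). Nonparametric regression based on hierarchical interaction models. *IEEE Trans. Inform. Theory* 63.
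18. Kohler, M. and Krzyżak, A. (2021). Estimation of a density using an improved surrogate model. *Electron. J. Statist.* 15.
19. Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
20. Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22.
21. Mayer, S., Ullrich, T. and Vybíral, J. (2015). Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.* 42.
22. Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8.
23. Ren, J., Madrid Padilla, C. M., Chen, Y. and Madrid Padilla, O. H. (2026). Transfer learning in nonparametric regression with deep ReLU networks. arXiv:2608.20255.
24. Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
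25. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
26. Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.
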